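# Theoretical Limits of Alignment with a Fixed Reward Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model is usually aligned by fixing a proxy reward and varying a KL penalty. Monteiro Paes et al. (2026) computed the reward–KL frontier that this sweep traces when the proxy is the gold reward. They argued that proxies trained on rankings should be supplemented with preference magnitudes. We determine how much of the frontier can be guaranteed without magnitudes, and how much each magnitude adds. Let the KL budget range from $K_0\ge1$ to $L$, the cost of always producing the best response, and let $R=L/K_0$. Under a regularity condition on the base model, the best reward model that can be built from a complete, error-free ranking guarantees exactly a $(2+o(1))/\sqrt R$ fraction of the optimal gain. The loss comes from reusing one reward model, since at any single budget the ranking guarantees a fraction of order $1/\ln R$. With $k\ge1$ adaptively chosen magnitudes and $n$ reward models, each serving an interval of budgets, the optimal fraction is $R^{-1/(n+k)}$ up to logarithmic factors. Finally, for large $R$, a $1-\varepsilon$ fraction takes $\Theta(\varepsilon^{-1}\ln R)$ magnitudes.

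## 1 Introduction

Alignment adjusts a language model so that its responses score well under a reward while staying close, in KL divergence, to a base model. The gold reward is unknown, so a proxy is learned from comparisons between responses. The proxy is then optimized at a range of KL budgets, and the outcome is reported as a curve of gold reward against KL [2].

Monteiro Paes, Mackraz, Theobald and Danieli [1] gave a formula for the best possible such curve. They also proved that a proxy comes close to it if its *values* are close to those of the gold reward, or if it averages many unbiased proxies. Comparisons, they noted, need not deliver either property. They proposed collecting preference magnitudes, and left open how such feedback interacts with the frontier [1, Section 6 and Appendix C]. Their experiments point in the other direction: best-of-$N$ uses nothing but ranks, and it almost reaches their estimated frontier. This raises the question of whether a well-calibrated proxy with the correct ranking could inherit their guarantees. We show that it cannot, and we compute the shortfall.

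**Limits of a Fixed Reward Model.** We give the designer the base model, the full gold ranking and an exact optimizer. For one budget, the designer can hedge over the unknown magnitudes at logarithmic cost. No proxy can maintain this hedge as the penalty varies. Once the aligned policy gives noticeable probability to a very rare response, a tiny decrease of the penalty uses up any additional budget, and the policy hardly moves. We call this effect *freezing*.

**Preference Magnitudes.** We then let the designer ask how much better one response is than another, and switch reward models as the budget grows. The table lists the resulting guarantees.

| Resources besides the ranking | Best guaranteed fraction of the frontier |
|---|---|
| One reward model | $(2+o(1))R^{-1/2}$ |
| $n$ reward models and $k\ge1$ magnitudes | $R^{-1/(n+k)}$, up to logarithmic factors |
| One reward model and $\Theta(\varepsilon^{-1}\ln R)$ magnitudes | $1-\varepsilon$ |

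We contribute the following.

- **A square-root law with a sharp constant.** Theorem 1 bounds every proxy, including every rank transformation and every ensemble average, and constructs one that attains the bound.
- **The value of one magnitude.** Theorem 2 shows that an extra magnitude and an extra reward model improve the exponent by the same amount.
- **The cost of reaching the frontier.** Theorem 3 gives a non-adaptive protocol for a $1-\varepsilon$ guarantee. Adaptivity and randomization save at most a constant factor.

## 2 Background

**Language model and ranking.** As in the theorems of [1], we fix one prompt. The base model $\pi_0$ has full support on responses $1,\dots,S$, listed from best to worst. Define
$$A_i=\{1,\dots,i\},\qquad P_i=\pi_0(A_i),\qquad t_i=\ln(1/P_i).$$
We call $A_i$ a *top set*, and $t_i$ the *depth* of both $A_i$ and response $i$. Conditioning on $A_i$ costs $t_i$ nats. We write $t$ for the function $i\mapsto t_i$ and put $L=t_1$.

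Budgets range over $[K_0,L]$ with $K_0\ge1$, and $R=L/K_0$. The base model is **graded** if $t_i-t_{i+1}\le K_0$ for all $i$. A uniform distribution is graded under every ranking. For uniform strings of $T$ tokens from a vocabulary $\mathcal V$, we have $L=T\ln|\mathcal V|$.

**Reward models.** A reward $r$ is *monotone* if $r(1)\ge\dots\ge r(S)$. The gold reward is an unknown monotone reward. Ties are only a convenience, since an arbitrarily small perturbation removes them from our examples. A proxy $\tilde r$ may be any function on responses.

**KL-regularized alignment.** Write $D(\pi)=\mathrm{KL}(\pi\|\pi_0)$ and $\mathbb E_0=\mathbb E_{\pi_0}$. The gain and the frontier are
$$G_r(\pi)=\mathbb E_\pi r-\mathbb E_0r,\qquad F_r(K)=\max_{D(\pi)\le K}G_r(\pi).$$
Aligning to $\tilde r$ with penalty $\lambda$ gives the policy proportional to $\pi_0e^{\tilde r/\lambda}$. Let $\pi_{\tilde r}^K$ be the member of this family with $D=K$. If there is none, the sweep has *saturated*, and $\pi^K_{\tilde r}$ is $\pi_0$ conditioned on the maximizers of $\tilde r$. In both cases $\pi^K_{\tilde r}$ attains $F_{\tilde r}(K)$.

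**Ordinal and cardinal feedback.** Whitfill and Slocum [3] proved that ordinal data cannot always identify the best policy, while magnitudes for all pairs can. Gölz, Haghtalab and Yang [4] bounded the fraction of optimal utility attainable in a KL ball when annotators disagree. Aouad, El Gadarri and Farias [5] determined how gain scales with the budget and the number of comparisons for independent Gaussian rewards. In the algorithm-independent bounds of these works, the policy may be tailored to the budget. They therefore do not capture the cost of using one reward model at many budgets, which to our knowledge has not been determined before. Trade-offs between value queries and distortion are well studied in voting [6]. There the loss comes from aggregating many agents, and it vanishes for a single agent.

**Misspecified and transformed rewards.** Heavy-tailed errors [7] and errors on rarely sampled responses [8] can defeat KL regularization, and an accurate reward model can make gradient methods slow [9]. Our bounds need neither a misranked pair nor an imperfect optimizer. Best-of-$N$ is asymptotically optimal for memoryless models with additive rewards [10] and nearly optimal for win rate [11]. Both results fix the form of the objective, whereas ours is known only through its ranking.

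**Borrowed ideas.** Reducing monotone scores to step functions goes back at least to Abelson and Tukey [12]. The hedge in Proposition 1 is the standard one from online search and robust pricing [13, 14], and we use it only as a baseline. Online search also has a square-root versus logarithm gap, between deterministic and randomized rules [13]. That argument does not apply here, because each aligned policy is already a distribution and can implement the hedge.

## 3 Fundamental Limits of a Fixed Reward Model

We first consider one budget and then the whole sweep. All proofs are in Appendix B.

**Definition 1 (Efficiency).** A policy $\pi$ is *$c$-efficient for $r$ at $K$* if $D(\pi)\le K$ and $G_r(\pi)\ge cF_r(K)$. Let $\mathcal E$ be the supremum of all $c$ for which some proxy $\tilde r$ makes $\pi^K_{\tilde r}$ $c$-efficient for every monotone $r$ at every $K\in[K_0,L]$.

### 3.1 One Budget at a Time

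**Proposition 1 (The Hedging Baseline).** *For $1\le K<L$, some full-support policy with $\pi/\pi_0$ monotone is $\frac1{2(1+\ln(L/K))}$-efficient at $K$ for every monotone reward.*

This policy is the aligned policy of the proxy $\ln(\pi/\pi_0)$ at $\lambda=1$. So each budget has a good proxy. The question is whether one proxy can serve them all.

### 3.2 Sweeping the Penalty

The obstruction is the following property, which holds for every base model and proxy.

**Proposition 2 (Freezing).** *Let $1\le K\le K'$, $\Lambda\ge1$ and $d>0$. If some set $A$ has $\pi_0(A)\le e^{-d}$ and $\pi^K_{\tilde r}(A)\ge e^{-\Lambda}$, then*
$$\mathrm{TV}\big(\pi^K_{\tilde r},\pi^{K'}_{\tilde r}\big)\le\frac{4\Lambda K'}{d}.$$

To see its effect, note that the gold reward might value only the best response. Even efficiency $1/R$ then requires probability $R^{-2}$ on that response at budget $K_0$. By Proposition 2, the policy at budget $K$ is within $8K\ln R/L$ of the policy at $K_0$. It therefore gives probability $O(K_0/K+K\ln R/L)$ to a top set of depth just below $K$, although the budget suffices to give that set probability one. The two terms roughly balance at $K=\sqrt{K_0L}$. A finer argument removes the logarithm and identifies the constant.

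**Theorem 1 (Square-Root Law).** *As $R\to\infty$, uniformly over $K_0\ge1$ and graded base models,*
$$\mathcal E=(2+o(1))\sqrt{K_0/L}.$$
*The upper bound holds even if the gold reward is restricted to the values $0$ and $1$.*

For uniform strings, the best guarantee thus decays as $T^{-1/2}$ in the response length. If longer correct prefixes rank higher and $K_0\ge\ln|\mathcal V|$, the proof needs only gold rewards of the form "the first $j$ tokens are correct".

Theorem 1 limits how far the proxy guarantees of [1] extend. An ensemble average is again a single proxy. So the unbiasedness assumption in their ensembling theorem cannot be replaced by perfect ranking accuracy, whatever the size of the ensemble.

The near-optimality of best-of-$N$ also depends on the reward. For $r=\mathbf 1_{A_1}$, its gain is at most $Ne^{-L}(1-P_1)$, while $F_r(K)\ge(1-P_1)K/L$.

## 4 Preference Magnitudes and Multiple Reward Models

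We now add the feedback proposed in [1].

**Definition 2 (Magnitude Protocols).** An *$(n,k)$-protocol* knows the base model and the ranking. It chooses a reference response $y_0$, then adaptively chooses $y_1,\dots,y_k$ and learns each gold difference $r(y_j)-r(y_0)$. It then divides $[K_0,L]$ into $n$ consecutive closed intervals and outputs a proxy for each. Let $\mathcal E(n,k)$ be the supremum of the efficiencies that a deterministic protocol guarantees for every monotone gold reward, at every budget of every interval.

### 4.1 The Value of One Magnitude

**Theorem 2 (Exact Exponent).** *Fix $n,k\ge1$. For all sufficiently large $R$ and every graded base model,*
$$\frac{R^{-1/(n+k)}}{2(1+\ln R)}\ \le\ \mathcal E(n,k)\ \le\ 1440(\ln R)^2\,R^{-1/(n+k)}.$$

The first magnitude only sets a unit of measurement, and our construction for $k=1$ does not need it. Hence $\mathcal E(n,0)$ is $R^{-1/(n+1)}$ up to the same factors. From then on, each magnitude is worth one reward model. No fixed number of either matches the logarithmic guarantee of Proposition 1.

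### 4.2 Reaching the Frontier

**Theorem 3 (Magnitudes for Near-Optimal Alignment).** *Let $0<\varepsilon\le1/100$.*

1. *For every base model, a non-adaptive $(1,k)$-protocol with $k\le1+6\varepsilon^{-1}\ln(1+R)$ guarantees efficiency $1-\varepsilon$.*
2. *Let the base model be graded. Suppose that a randomized adaptive procedure asks for $k$ magnitudes and outputs any policy with $D\le K_0$. If its expected gain is at least $(1-\varepsilon)F_r(K_0)$ for every monotone $r$, then $k\ge\frac{\ln(\varepsilon^2R)}{24\varepsilon}-3$.*

The bounds agree up to a constant factor when $R\ge\varepsilon^{-3}$. The protocol scores responses at geometrically spaced depths, so their quantiles shrink doubly exponentially. It does not need to control the $L^2$ residual used in [1].

## 5 Final Discussion

**Conclusion.** In the worst case, a perfect ranking does not make a good reward model. One proxy swept over the penalty guarantees $(2+o(1))R^{-1/2}$ of the frontier. Each magnitude after the first improves the exponent, and logarithmically many give a near-optimal curve.

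**Implications and Future Work.** Our results support the proposal of [1] and show where magnitudes are worth collecting. They also suggest randomizing the penalty for each generation. For the proxy $\tilde r(i)=-M^i$ with $\lambda=M^{j+1/2}$, the aligned policy tends to $\pi_0(\cdot\mid A_j)$ as $M\to\infty$. A random $\lambda$ can therefore approximate the hedge of Proposition 1. The logarithmic factors in Theorem 2 and the case of noisy magnitudes remain open.

**Limitations.** The bounds are worst-case over gold rewards and do not contradict the measurements in [1]. The constructions ignore computation and use a separate budget for each prompt. In Theorems 1 and 2, the bad gold reward may depend on the realized proxy, so the bounds do not cover efficiency averaged over training randomness. Finally, repeated comparisons under a correctly specified Bradley–Terry model do reveal magnitudes. We do not study how many comparisons this takes.

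---

# Supplementary Material

## A Preliminaries and Notation

**Entropy bounds.** We use the Donsker–Varadhan inequality $\mathbb E_\pi g\le D(\pi)+\ln\mathbb E_0e^g$. The base model can be generated by drawing $\tau\sim\mathrm{Exp}(1)$ and returning the $i$ with $\tau\in[t_i,t_{i-1})$, where $t_0=\infty$. In this coupling $t\le\tau$.

Let $D(\pi)\le K$ with $K\ge1$, and put $f=\pi/\pi_0$ and $\ell=\ln f$. Then
$$\mathbb E_\pi t\le4K,\qquad\pi(A_i)\le\frac{K+1}{t_i},\qquad\mathbb E_\pi(\ell-1)_+\le K,\qquad\mathbb E_\pi\ell_-\le1.\tag{A.1}$$
The first two bounds follow by taking $g=t/2$ and $g=t_i\mathbf 1_{A_i}$, both of which have $\mathbb E_0e^g\le2$. The last two follow from $f\ln f-f+1\ge f(\ln f-1)_+$ and $f\ln(1/f)\le1$.

**Layered policies.** A policy has monotone density $f$ exactly when it can be written as $\pi=\sum_jw_j\,\pi_0(\cdot\mid A_j)$ with weights $w_j\ge0$. The weights are $w_j=P_j(f_j-f_{j+1})$, where $f_{S+1}=0$. We call such a policy *layered* and put $W_i=\sum_{j\le i}w_j$. Convexity of $D$ and a direct computation give
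$$D(\pi)\le\sum_jw_jt_j,\qquad\pi(A_i)-P_i\ge(1-P_i)W_i.\tag{A.2}$$

A random variable $X\in[0,L]$ defines a layered policy: round $X$ down to the nearest depth $t_j$ and sample from $\pi_0(\cdot\mid A_j)$. This policy has $D\le\mathbb EX$ and $W_i=\Pr(X\ge t_i)$.

**Step rewards.** Put $q_i=\min\{1,(K+1)/t_i\}$ for $i<S$. By (A.1) and (A.2),
$$(1-P_i)\min\{1,K/t_i\}\le F_{\mathbf 1_{A_i}}(K)\le(1-P_i)q_i.$$
A monotone reward is a constant plus a nonnegative combination of the $\mathbf 1_{A_i}$. Also $G_r$ is linear and $F_r$ is sublinear in $r$. This gives two facts.

- **(S1)** If $\pi$ is $c$-efficient for $\mathbf 1_{A_i}$ at $K$, then $\pi(A_i)\ge c\min\{1,K/t_i\}$.
- **(S2)** A layered policy with $D\le K$ and $W_i\ge cq_i$ for all $i<S$ is $c$-efficient at $K$ for every monotone reward.

**The sweep.** Let $\pi$ be an unsaturated aligned policy. Then $\ell=\ln(\pi/\pi_0)$ is an increasing affine function of the proxy. The policies at smaller penalties are
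$$\pi_\eta=\pi e^{\eta\ell-\psi(\eta)},\qquad\psi(\eta)=\ln\mathbb E_\pi e^{\eta\ell},\qquad\eta\ge0,$$
and their limit as $\eta\to\infty$ is the saturated policy. The symbol $\pi_0$ continues to denote the base model.

The function $\psi$ is convex with $\psi(0)=0$ and $\psi'(0)\ge0$, so $0\le\psi\le\eta\psi'$. Hence $D(\pi_\eta)=(1+\eta)\psi'-\psi\ge\psi'$, and
$$0\le\psi(\eta)\le\eta D(\pi_\eta).\tag{A.3}$$
If the proxy is monotone, each $\pi_\eta(A_i)$ is nondecreasing in $\eta$, because its derivative is a covariance of two monotone functions.

## B Theoretical Results and Proofs

### B.1 Proofs for Section 3

**Proof of Proposition 1.** Let $\theta=1/(1+\ln(L/K))<1$. Take $X\in[0,L]$ with $\Pr(X\ge s)=\theta\min\{1,K/s\}$ for $0<s\le L$. Then $\mathbb EX=K$, the layered policy has full support, and $W_i\ge\theta q_i/2$. Apply (S2). ∎

**Proof of Proposition 2.** The claim is trivial if $d\le4\Lambda K'$ or if $\pi=\pi^K_{\tilde r}$ is saturated. Otherwise take any finite $\eta$ with $D(\pi_\eta)\le K'$. By (A.3) and Jensen's inequality on $A$,
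$$e^{\eta K'}\ge e^{\psi(\eta)}\ge\mathbb E_0[f^{1+\eta}\mathbf 1_A]\ge\frac{\pi(A)^{1+\eta}}{\pi_0(A)^\eta}\ge e^{-\Lambda+\eta(d-\Lambda)}.$$
So $\eta\le\Lambda/(d-\Lambda-K')\le2\Lambda/d$. In particular, the sweep has not saturated at $K'$. For the $\eta$ that corresponds to $K'$,
$$\mathrm{TV}(\pi,\pi_\eta)=\mathbb E_\pi(1-e^{\eta\ell-\psi})_+\le\mathbb E_\pi(\psi-\eta\ell)_+\le\eta(K'+1)\le4\Lambda K'/d.\qquad∎$$

**Proof of Theorem 1.** Consider any sequence of graded instances with $\delta=R^{-1/2}\to0$. Note that $K_0=\delta^2L$ and $L\ge\delta^{-2}$.

***Impossibility.*** Suppose that along a subsequence some proxies have efficiency $a\delta$ on all step rewards, where $a>2$ is fixed. Let $\pi$ be the policy at $K_0$ and $\ell=\ln(\pi/\pi_0)$. By (S1) and (A.1), $\delta^3\le\pi(1)\le2\delta^2$. The policy at budget $L$ must give response 1 probability at least $a\delta$, so $\pi$ is unsaturated.

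Fix $x>0$ and $\gamma\in(0,1/2)$, and put $K=x\delta L$. Whenever $D(\pi_\eta)\le K$, (A.1) and (A.3) give
$$2x\delta\ge\pi_\eta(1)=\pi(1)^{1+\eta}e^{\eta L-\psi}\ge\delta^3e^{\eta(L-3\ln(1/\delta)-K)}.$$
So the policy at $K$ is some $\pi_\eta$ with
$$\eta L\le(2+o(1))\ln(1/\delta).\tag{B.1}$$
In particular $\eta\to0$.

Choose a top set $A$ with depth in $[K-K_0,K]$. By (S1), $\pi_\eta(A)\ge a\delta$. Put $M=(\frac12-\gamma)L$ and split $A$ into three parts.

1. *Where $\ell\le(1-\gamma)K$.* Here $\pi_\eta/\pi_0\le e^{(1+\eta)(1-\gamma)K}$, while $\pi_0(A)\le e^{K_0-K}$. The mass of this part is eventually at most $e^{-\gamma K/2}$. This is $o(\delta)$ because $K\ge x/\delta$.
2. *Where $(1-\gamma)K<\ell\le M$.* By convexity, $\pi_\eta/\pi\le e^{\eta\ell}\le1+\ell e^{\eta M}/M$. By (B.1), $e^{\eta M}\le\delta^{\gamma-1}$ eventually. Also $\mathbb E_\pi\ell_+\le2K_0$. The mass is at most $\pi(\ell>(1-\gamma)K)+O(\delta^{1+\gamma})$.
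3. *Where $\ell>M$.* Since $M\ge K$, (A.3) gives $\ln(\pi_\eta/\pi_0)\ge\ell>M$. By (A.1), the mass is at most $K/(M-1)$.

Adding the three parts shows that, for every fixed $x>0$,
$$\liminf\ \delta^{-1}\pi\big(\ell>(1-\gamma)x\delta L\big)\ge a-\frac{x}{1/2-\gamma}.$$
On the other hand, $K_0\ge\int_1^\infty\pi(\ell>u)\,du$ by (A.1). Substitute $u=(1-\gamma)x\delta L$, divide by $K_0=\delta^2L$, and apply Fatou's lemma:
$$1\ge(1-\gamma)\int_0^\infty\Big(a-\frac x{1/2-\gamma}\Big)_+dx=(1-\gamma)\Big(\frac12-\gamma\Big)\frac{a^2}2.$$
Letting $\gamma\to0$ gives $a\le2$, a contradiction.

***Construction.*** Fix $a\in(0,2)$. Choose $\gamma>0$ so that $\sigma=\frac12+\gamma$ satisfies $\sigma a^2/2+9\gamma<1$. Let $X$ have

- density $1/(\sigma L)$ on $(0,\sigma a\delta L)$,
- an atom of mass $\gamma^2\delta$ at $8\delta L/\gamma$,
- an atom of mass $\gamma\delta^2$ at $\sigma L$,
- an atom of mass $\delta^{3-\gamma}$ at $L$,

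and its remaining mass at $0$. Then $\mathbb EX\le(\sigma a^2/2+9\gamma+o(1))K_0\le K_0$. Let $\pi$ be the associated layered policy, and take the proxy $\tilde r=\ln f$. Response 1 is its unique maximizer. So for each $K\in[K_0,L]$, the aligned policy is $\pi_\eta$ for some $\eta\in[0,\infty]$, and $D(\pi_\eta)=K$.

First let $\eta\le\eta_1:=2\ln(1/\delta)/L$. The estimates below are uniform in this range. Before normalization, the layer weights of $\pi_\eta$ are $P_j(f_j^{1+\eta}-f_{j+1}^{1+\eta})$. These lie between $w_jf_j^\eta$ and $(1+\eta)w_jf_j^\eta$.

For layers of depth at most $8\delta L/\gamma$, we have $\frac12\le f_j\le e^{t_j}$, so $f_j^\eta=1+o(1)$. For the two deep layers, $w_je^{t_j}\le f_j\le e^{t_j}$, so $f_j^\eta=(1+o(1))e^{\eta t_j}$. Rounding changes a depth by at most $K_0$, and $\eta K_0=o(1)$. The unnormalized deep weights are thus $O(\delta^{1-2\gamma})$, and the normalizing constant is $1+o(1)$.

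It follows that each shallow weight changes by a factor $1+o(1)$, while the two deep weights become
$$u=(1+o(1))\gamma\delta^2e^{\eta\sigma L},\qquad z=(1+o(1))\delta^{3-\gamma}e^{\eta L}.$$
Since $1\le e^{\eta(1-\sigma)L}\le\delta^{2\gamma-1}$, we have $z=o(u)$ and $\delta u=o(z)$. By (A.2), and because $K_0\le(1+o(1))uL/\gamma$,
$$K+1\le3K_0+(1+o(1))\sigma uL\le4uL/\gamma.\tag{B.2}$$

We now check (S2) for $\pi_\eta$ in three ranges.

- If $t_i>\sigma L$, then $q_i\le4u/(\gamma\sigma)$. So $W_i\ge z\ge2\delta q_i$ eventually.
- If $8\delta L/\gamma<t_i\le\sigma L$, then $q_i\le u/(2\delta)$. So $W_i\ge u\ge2\delta q_i$.
- If $t_i\le8\delta L/\gamma$, then (B.2) gives $u\ge(1-o(1))q_it_i/(\sigma L)-6\delta^2$. The atom of mass $\gamma^2\delta$ absorbs the last term. Using $q_i\le1$,
$$W_i\ge(1-o(1))\Big[\Big(a\delta-\frac{t_i}{\sigma L}\Big)_++\frac{q_it_i}{\sigma L}\Big]\ge(1-o(1))a\delta q_i.$$

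Finally let $\eta>\eta_1$. At $\eta_1$ we have $z=(1+o(1))\delta^{1-\gamma}\ge2\delta$. By (A.2) and monotonicity in $\eta$, $\pi_\eta(A_i)-P_i\ge2\delta(1-P_i)$ for all $i$. This gives efficiency $2\delta$.

So the efficiency is at least $(a-o(1))\delta$ at every budget. Since $a<2$ was arbitrary, the theorem follows. ∎

### B.2 Proofs for Section 4

**Proof of Theorem 2, impossibility.** Let $R\ge64$, and suppose that a protocol guarantees efficiency $c$. We may assume $1/R\le c\le1$. Put $\Lambda=3\ln R$ and $Q=160\Lambda^2/c$. It suffices to prove $R\le Q^{n+k}$.

Answer all queries according to the reward $t$. Let $s_0<\dots<s_k$ be the depths of the scored responses, including the reference. If fewer distinct responses are scored, decrease $k$, revealing one more response if needed to keep $k\ge1$.

If $R<(32/c)^n$ we are done. Otherwise take the first of the protocol's intervals whose endpoints have ratio at least $32/c$. It begins with an interval $[K_1,K_2]$ such that
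$$K_2=32K_1/c\le K_0(32/c)^n.$$
Write $\pi^K$ for the sweep of its proxy, and $\Delta=\mathrm{TV}(\pi^{K_1},\pi^{K_2})$. We will prove $L\le Q^kK_2$, which implies the claim.

Let $\mathcal C$ be the set of monotone rewards for which $\pi^K$ is $c$-efficient at all $K\in[K_1,K_2]$. It is closed, and invariant under shifts and positive scalings. It contains every monotone reward that agrees with $t$ on the scored responses. By adding a large step to $t$ and rescaling, we see that $\mathbf 1\{t>s\}\in\mathcal C$ whenever $s<s_0$ or $s\ge s_k$.

*Step 1: the policy must move.* For $K_2\le s<L$, a *ramp at $s$* is a monotone $\rho$ with $0\le\rho\le\min\{1,t/s\}$ and $\rho=1$ on $\{t>s\}$. The set $\{t>s\}$ has depth at most $s+K_0$. For $K\le s$, mix $\pi_0$ with its conditional law on this set, giving the latter weight $K/(s+K_0)$. Since $\mathbb E_0\rho\le1/s$ and $s\ge32K_0$, every monotone $h$ satisfies
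$$F_{\rho+h}(K)\ge\frac{K(1-1/s)}{s+K_0}\ge\frac K{2s}.\tag{B.3}$$

Suppose that $\rho+h\in\mathcal C$ and $0\le h\le ct/(32s)$. By (A.1),
$$\frac{cK_2}{2s}\le\mathbb E_{\pi^{K_2}}[\rho+h]\le\frac{4K_1}s+\Delta+\frac{cK_2}{8s}.$$
As $4K_1=cK_2/8$, we obtain
$$\Delta\ge\frac{cK_2}{4s}.\tag{B.4}$$

*Step 2: consecutive scored depths $a<b$ satisfy $b\le Qs$, where $s=\max\{a,K_2\}$.* Suppose that $b>Qs$. For $s\le z<b$, define
$$r_z=\min\{t,a\}\ \text{ on }\{t\le z\},\qquad r_z=\max\{t,b\}\ \text{ on }\{t>z\}.$$
Then $r_z\in\mathcal C$, and $r_z/b$ is a ramp at $z$ plus $(t-b)_+/b$. Taking $z=s$ shows that (B.4) holds. We contradict it by applying Proposition 2 repeatedly.

For $K\in[K_1,K_2]$, let $H(K)=\mathbb E_{\pi^K}\min\{t,a\}$. Let $d$ be the largest depth of a top set with $\pi^K$-probability at least $R^{-3}=e^{-\Lambda}$.

Suppose that $d<b/2$, and put $z=\max\{d,s\}<b/2$. Then $\pi^K(t>z)<R^{-3}$. Efficiency for $r_z$ and (B.3) give
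$$\frac{cKb}{2z}\le H(K)+LR^{-3}\le H(K)+\frac{cK}2,$$
so $H(K)\ge cKb/(4z)$. Since $H(K)\le4K$, this forces $z\ge cb/16>s$, and hence $z=d$. Whether or not $d<b/2$, we conclude that $d>0$ and
$$\frac Kd\le\frac{4H(K)}{cb}+\frac{2K}b.\tag{B.5}$$

Go from $K_1$ to $K_2$ in $\lceil\log_2(32/c)\rceil\le\Lambda$ steps, each of which at most doubles the budget. Let $\Sigma$ be the sum of the total variation distances over these steps. At each budget $K$ visited, $H(K)\le4K_1+a\Sigma$. By Proposition 2 and (B.5), each step contributes at most
$$\frac{8\Lambda K}d\le\frac{20\Lambda K_2}b+\frac{32\Lambda a}{cb}\Sigma.$$
Summing and using $b>Qa$ gives $\Sigma\le20\Lambda^2K_2/b+\Sigma/5$. Therefore
$$\Delta\le\Sigma\le\frac{25\Lambda^2K_2}b<\frac{cK_2}{4s},$$
which contradicts (B.4).

*Step 3: $s_1\le QK_2$.* If $s_0\le K_2$, this is Step 2. Otherwise $\mathbf 1\{t>K_2\}\in\mathcal C$, so $\Delta\ge c/4$ by (B.4).

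The reward $(t-s_0)\mathbf 1\{t\ge s_1\}$ also lies in $\mathcal C$, and it is at most $L-s_0$. Mixing in response 1 with weight $K_1/L$ shows that its frontier at $K_1$ is at least $(L-s_0)K_1/(2L)$. Hence $\pi^{K_1}(t\ge s_1)\ge cK_1/(2L)\ge R^{-3}$. Proposition 2 gives $\Delta\le4\Lambda K_2/s_1$, so $s_1\le16\Lambda K_2/c\le QK_2$.

*Step 4: the best response.* Steps 2 and 3 give $s_j\le Q^jK_2$ for $j\ge1$. If response 1 was scored, then $L=s_k$ and we are done.

Otherwise $\mathbf 1_{A_1}\in\mathcal C$. By (S1), $\pi^{K_1}(1)\ge R^{-2}$, so Proposition 2 gives $\Delta\le4\Lambda K_2/L$. Put $s=\max\{s_{k-1},K_2\}$ if $k\ge2$, and $s=K_2$ if $k=1$. Then $s\le Q^{k-1}K_2$, and we may assume $s<L$.

The set $\mathcal C$ contains a ramp at $s$. If $s<s_0$ or $s\ge s_k$, take $\mathbf 1\{t>s\}$. Otherwise $s_{k-1}\le s<s_k$, and we take $t/s_k$ on $\{t\le s\}$ and $1$ elsewhere. Now (B.4) gives $L\le16\Lambda s/c\le Q^kK_2$. ∎

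**Proof of Theorem 2, construction.** We first treat $n=1$. Put $\beta=R^{-1/(k+1)}$. We show that efficiency $\beta/(20k)$ is attainable for large $R$.

*The queries.* Let $s_j=K_0\beta^{-j-1}$ for $0\le j\le k$, so that $s_k=L$. Let $y_j$ be the best response of depth at most $s_j$. Put $B_j=A_{y_j}$ and $v_j=r(y_j)-r(y_0)$. Let $\hat r$ equal $v_j$ on $B_j\setminus B_{j+1}$, where $B_{k+1}=\emptyset$, and $0$ outside $B_0$.

Split the gold reward into the monotone parts $r'=\min\{r,r(y_0)\}$ and $r''=(r-r(y_0))_+$. Then
$$\hat r\le r''\le\sum_{j\ge1}v_j\mathbf 1\{t>s_{j-1}\}.$$
Define $\Phi(K)=\max_{j\ge1}v_j\min\{1,K/s_j\}$. By (A.1) and Markov's inequality, for $K\ge K_0$,
$$F_{r''}(K)\le\frac{4k}\beta\Phi(K),\qquad\mathbb E_0r''\le v_ke^{-s_0}\le Re^{-1/\beta}\Phi(K).\tag{B.6}$$
If $v_k=0$, then $r''=0$. In that case replace $\hat r$ by $\mathbf 1_{B_1}$; only the bound for $r'$ below is needed.

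*The proxy.* Take $\tilde r=\hat r+\mu\mathbf 1_{B_0}$, and put $p=\pi_0(B_0)\le e^{-1/(2\beta)}$. At penalty $\lambda$, the aligned policy is
$$\pi=(1-m)\,\pi_0(\cdot\mid B_0^c)+m\,\nu,\qquad\nu=\pi_0(\cdot\mid B_0)\,e^{\hat r/\lambda}/Z,$$
where $m=\pi(B_0)$ and $Z\ge1$ is a normalizing constant. Let $\kappa=\mathrm{KL}(\nu\|\pi_0(\cdot\mid B_0))$. If $\mu\ge0$, then $m\ge p$, and the chain rule gives $D(\pi)\le m(s_0+\kappa)$.

The depth of $B_1$ relative to $B_0$ is at least $s_1-K_0-s_0\ge4s_0$. So there is a $\lambda_0$ with $\kappa=s_0$. At $\lambda_0$, (A.1) for the conditional base model gives $\nu(B_1)\le1/2$. Since $\hat r=0$ outside $B_1$, this implies $Z\le2$. For $\mu=0$ we then have $m\le2p<\beta/2$. Choose $\mu>0$ so that $m=\beta/2$ at $\lambda_0$.

The policy at $\lambda_0$ has $D\le\beta s_0=K_0$. So at every $K\ge K_0$ we have $m\ge\beta/2$ and $\kappa\ge s_0$. Unless the sweep has saturated, we also have $K\le2m\kappa$.

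*Gain on $r'$.* Every $A_i\supseteq B_0$ satisfies
$$\pi(A_i)-P_i=(1-P_i)\frac{m-p}{1-p}\ge\frac\beta3(1-P_i).$$
Up to a constant, $r'$ is a nonnegative combination of the indicators of these sets. Hence $G_{r'}(\pi)\ge\frac\beta3F_{r'}(K)$.

*Gain on $r''$.* We claim that $\mathbb E_\pi\hat r\ge\Phi(K)/4$. After saturation, $\mathbb E_\pi\hat r=v_k$ and the claim is clear. Before saturation there are two cases.

- *$m>1/2$.* The law $\nu$ maximizes $\hat r$ at conditional budget $\kappa\ge K/2$. This budget allows weight $\min\{1,K/(2s_j)\}$ on any one $\pi_0(\cdot\mid B_j)$. So $\mathbb E_\nu\hat r\ge\Phi(K)/2$.
- *$m\le1/2$.* Here $\mathbb E_0e^{\hat r/\lambda}\le\mathbb E_0e^{\tilde r/\lambda}=\frac{1-p}{1-m}\le2$. By Donsker–Varadhan, $\Phi(K)\le\lambda(K+\ln2)\le4\lambda m\kappa$. Also $\mathbb E_\pi\hat r=m\lambda(\kappa+\ln Z)\ge\lambda m\kappa$.

This proves the claim. By (B.6), for large $R$,
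$$G_{r''}(\pi)\ge\frac{\Phi(K)}5\ge\frac\beta{20k}F_{r''}(K).$$
Since $F_r\le F_{r'}+F_{r''}$, the case $n=1$ follows.

*General $n$.* Put $\beta=R^{-1/(n+k)}$, and place breakpoints at $K_0\beta^{-i}$ for $1\le i<n$. The endpoints of the last interval have ratio $\beta^{-k-1}$, so the construction above applies to it.

On each earlier interval $[K',K'/\beta]$, use the log-density of the policy from Proposition 1 at $K'$. Its gain on a monotone reward does not decrease along the sweep. Mixing with $\pi_0$ shows that $F_r(K)\le F_r(K')/\beta$ on this interval. So the efficiency is at least $\beta/(2(1+\ln R))$. For large $R$ this is smaller than $\beta/(20k)$, so it holds on all the intervals. ∎

**Proof of Theorem 3, part 1.** Let $\alpha=\varepsilon/5$ and $\phi(s)=(1+\alpha)s+\alpha K_0$. Put $s_0=0$ and $s_{j+1}=\phi(s_j)$, so that $s_j=K_0((1+\alpha)^j-1)$. Use response $S$ as the reference, and score the best response in each nonempty band $\{s_j\le t<s_{j+1}\}$. There are at most
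$$1+\frac{\ln(1+R)}{\ln(1+\alpha)}\le1+\frac6\varepsilon\ln(1+R)$$
such bands. Shift $r$ so that $r(S)=0$. Let $\tilde r(i)$ be the value of the best scored response that is no better than $i$. Then $\tilde r\le r$.

Fix $K\ge K_0$, let $\pi^*$ attain $F_r(K)$, and put $\nu=(1-\varepsilon)\pi^*+\varepsilon\pi_0$. Lift $\nu$ to the variable $\tau$ of Appendix A, with density $e^{-\tau}\nu(i)/\pi_0(i)$ on $[t_i,t_{i-1})$. The divergence of this law from $\mathrm{Exp}(1)$ is $D(\nu)\le(1-\varepsilon)K$. As in (A.1), $\mathbb E\tau\le4K$.

The divergence of a law from $\mathrm{Exp}(1)$ is its mean minus its differential entropy. So the law of $\phi(\tau)$ has divergence
$$D(\nu)+\alpha\mathbb E\tau+\alpha K_0-\ln(1+\alpha)\le K.$$
Let $\nu'$ be the policy generated by $\phi(\tau)$. By data processing, $D(\nu')\le K$.

If $\tau$ generates a response in band $j$, then $\phi(\tau)\ge s_{j+1}$. So $\phi(\tau)$ generates a response at least as good as the scored response of that band. It follows that $\mathbb E_{\nu'}\tilde r\ge\mathbb E_\nu r$, and therefore
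$$\mathbb E_{\pi^K_{\tilde r}}r\ge\mathbb E_{\pi^K_{\tilde r}}\tilde r\ge\mathbb E_{\nu'}\tilde r\ge\mathbb E_0r+(1-\varepsilon)F_r(K).\qquad∎$$

**Proof of Theorem 3, part 2.** Put
$$s_j=K_0\varepsilon^{-2}(1+12\varepsilon)^j,\qquad J=\left\lfloor\frac{\ln(\varepsilon^2R)}{\ln(1+12\varepsilon)}\right\rfloor.$$
It suffices to show that $k+2\le J/2$ is impossible.

Let $g=t\,\mathbf 1\{t>s_0\}$. For $0\le j<J$, let $r_j$ equal $s_{j+1}$ on the band $\Gamma_j=\{s_j<t\le s_{j+1}\}$ and $g$ elsewhere. Each $r_j$ is monotone, and $0\le r_j\le g+12\varepsilon g\mathbf 1_{\Gamma_j}$.

The coupling $t\le\tau$ gives
$$\mathbb E_0e^{g/(1+\varepsilon)}\le1+\int_{s_0}^\infty e^{-\varepsilon\tau/(1+\varepsilon)}d\tau\le1+\frac2\varepsilon e^{-1/(2\varepsilon)}\le1+\varepsilon.$$
By Donsker–Varadhan, every policy with $D\le K_0$ has $\mathbb E_\pi g\le(1+3\varepsilon)K_0$.

The same coupling gives $\mathbb E_0r_j\le2(s_0+1)e^{-s_0}\le1$. The set $\{t>s_j\}$ has depth at most $s_j+K_0$, and $r_j\ge s_{j+1}$ on it. Hence
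$$F_{r_j}(K_0)\ge\frac{K_0(s_{j+1}-1)}{s_j+K_0}\ge(1+11\varepsilon)K_0.$$

Fix the procedure's random seed and run it on $g$, obtaining a policy $\pi$. The scored responses meet at most $k+1$ bands. For any other band $\Gamma_j$, the run on $r_j$ also outputs $\pi$, and its gain is at most $\mathbb E_\pi g+12\varepsilon\mathbb E_\pi[g\mathbf 1_{\Gamma_j}]$. For a band that is met, the gain is at most $(1+12\varepsilon)(1+3\varepsilon)K_0$.

The bands are disjoint. So if $k+2\le J/2$, the gain averaged over $j$ is at most
$$(1+3\varepsilon)\Big(1+\frac{12\varepsilon(k+2)}J\Big)K_0\le(1+3\varepsilon)(1+6\varepsilon)K_0<(1-\varepsilon)(1+11\varepsilon)K_0.$$
Averaging over the seed shows that the guarantee fails for some $r_j$. ∎
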